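# Smoothed and worst-case complexity of dynamic subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relax-and-cut methods treat a huge number $n$ of constraints in $m$ variables by dualizing only those that a separation oracle finds. The dynamic subgradient method of Emiel and Sagastizábal is known to converge, but that theory does not say whether it avoids dualizing every constraint. We study the method with a maximum violation oracle and no removals, on normalized problems with a Slater point.

In the worst case, on a linear program over a cube, it dualizes $2^{\Omega(m^{1/9})}$ constraints while remaining infeasible by $1/\sqrt m$. Noise removes this behavior. Suppose the right-hand sides and costs of a convex or convexified mixed-integer linear program carry independent noise of scale $\sigma$. With high probability, the entire infinite run then dualizes only $\tilde O(m/\sigma)$ constraints, and the exponent of $\sigma$ is optimal. The iteration count is polynomial in $m$ and in the inverses of $\sigma$, the Slater margin and the accuracy. For linear problems over polytopes with inverse-polynomial vertex-facet distance, geometric stepsizes make the dependence on the accuracy logarithmic. These upper bounds do not involve $n$. For the subtour constraints of the traveling salesman problem we obtain polynomial bounds without noise.

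## 1. Introduction

The problem studied in this paper is

$$\max\{C(p):\ p\in Q\subset\mathbb R^m,\ \ g_j(p)\le 0,\ j=1,\dots,n\},\tag{1}$$

where $Q$ is compact and $n$ may be exponential in $m$. Either $C$ and the $g_j$ are affine, or $Q$ and the $g_j$ are convex and $C$ is concave. Write $P=\operatorname{conv}Q$. The dual problem is

$$\min_{x\ge0}f(x),\qquad f(x)=\max_{p\in Q}\mathcal L(x,p),\qquad \mathcal L(x,p)=C(p)-\langle x,g(p)\rangle .$$

We scale the data so that $P$ has diameter at most 1 and each $g_j$ is 1-Lipschitz on $P$. For $0<\gamma\le1$, an instance is called *$\gamma$-regular* if $C$ is 1-Lipschitz on $P$ and

$$g_j(\bar p)\le-\gamma\quad\text{for all } j,\text{ at some }\bar p\in P.\tag{2}$$

The dual value then equals the value $v$ of the convexified problem, in which $P$ replaces $Q$.

Relax-and-cut methods keep multipliers only for a working set $J$ of constraints, which a separation oracle enlarges during the run [BC81, EGM94, Luc05]. Convergence was proved by Belloni and Sagastizábal [BS09] for bundle steps, and by Emiel and Sagastizábal [ES] for subgradient steps. The method of [ES] separates the ergodic average of the Lagrangian solutions, which is the point used for primal recovery in [Sho85, SC96, LPS99].

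Without removals, the proof in [ES] rests on the fact that $J$ must stabilize because $n$ is finite. This leaves open the question that motivates the approach: does $J$ stay small, and is the iteration count free of $n$? We know of no published answer. The answer obtained here resembles the one known for the simplex method.

- **Worst case.** With exact oracles and no ties, the method can dualize $2^{\Omega(m^{1/9})}$ constraints before reaching accuracy $1/\sqrt m$ (Corollary 5.2).
- **Perturbed right-hand sides.** With independent noise of scale $\sigma$, with high probability $\tilde O(m^3/(\sigma^3\gamma^4\varepsilon^2))$ iterations give primal and dual accuracy $\varepsilon$ on $\gamma$-regular instances (Theorem 4.1). No polynomial bound holds if the oracle only approximates the maximum violation within a factor 2, although [ES] admits such oracles.
- **Perturbed costs as well.** The whole infinite run dualizes $\tilde O(m/\sigma)$ constraints (Theorem 4.2). The exponent of $\sigma$ is optimal. For comparison, $m$ constraints can be needed just to determine the solution.
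- **High accuracy.** For perturbed $\gamma$-regular linear problems over polytopes with inverse-polynomial vertex-facet distance, two sweeps of geometric stepsizes give primal and dual accuracy $\varepsilon$ in polynomially many iterations times $\ln(1/\varepsilon)$ (Theorem 4.6). This covers spanning tree and matching polytopes.
- **Subtour constraints.** For the assignment relaxation of the traveling salesman problem, polynomial bounds hold without noise, under a natural tie-breaking rule (Corollary 4.3).

The upper bounds come from two facts. The ergodic average travels a distance of only $O(\ln\ell)$ in $\ell$ iterations. After perturbation, at every point of $P$ simultaneously, only $\tilde O(m)$ constraints are close to being the most violated. The uniformity matters because the trajectory depends on the noise.

Smoothed analysis is due to Spielman and Teng [ST04]. For the simplex method, bounds polylogarithmic in the number of constraints appear in [Ver09, DH18], and perturbed right-hand sides are used in [KS06, BBHK25]. The probabilistic analyses of first-order methods in [BD02, AS24, Xio25] randomize the constraint matrix, and their bounds are polynomial in the number of constraints. We leave the matrix untouched. Bounds free of $n$ are known for other algorithms [GLS88, DHHW20], whereas our subject is relax-and-cut itself. The stabilizing effect of noise on a maximizer is the idea behind follow-the-perturbed-leader [KV05], where the trajectory is independent of the noise.

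Section 2 states the method and the perturbation model, with preliminary estimates. Section 3 bounds the working set. Section 4 contains the complexity results and Section 5 the lower bounds.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $e_j$ for a unit coordinate vector. The symbol $\tilde O$ hides logarithms of $m$, $1/\sigma$, $1/\gamma$, $1/\varepsilon$ and the inverse failure probability. All implied constants are absolute.

## 2. Preliminary primal-dual estimates

### 2.1. The dynamic iteration

A *schedule* consists of stepsizes $\lambda_\ell\in(0,1]$ and weights $\omega_\ell\in(0,1]$, with $\omega_0=1$. Start from $x^0=0$ and $J_{-1}=\emptyset$. Iteration $\ell\ge0$ performs the three blocks of [ES].

**Primal block.** Find $p^\ell\in Q$ maximizing $\mathcal L(x^\ell,\cdot)$. Set $\hat\pi^\ell=(1-\omega_\ell)\hat\pi^{\ell-1}+\omega_\ell p^\ell$.

**Constraints management block.** If $\hat\pi^\ell$ violates a constraint, let $j$ maximize $g_j(\hat\pi^\ell)$ and set $J_\ell=J_{\ell-1}\cup\{j\}$. Otherwise set $J_\ell=J_{\ell-1}$.

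**Dual block.** Set $x_j^{\ell+1}=\max\{0,x_j^\ell+\lambda_\ell g_j(p^\ell)\}$ for $j\in J_\ell$, and $x_j^{\ell+1}=0$ for the other indices.

Ties are broken arbitrarily unless stated otherwise. Put

$$N_\ell=|J_\ell|,\quad \Lambda_\ell=\sum_{i=0}^\ell\lambda_i,\quad S_\ell=\sum_{i=0}^\ell\lambda_i^2,\quad W_\ell=\sum_{i=1}^\ell\omega_i,\quad L_\ell=1+\ln(\ell+1).$$

Shor's weights are $\omega_\ell=\lambda_\ell/\Lambda_\ell$. The *standard schedule* uses them with $\lambda_\ell=(\ell+1)^{-\alpha}$, where $1/2\le\alpha\le3/4$. It needs no knowledge of the instance, and for $\alpha>1/2$ it meets the stepsize conditions of [ES]. It satisfies

$$\Lambda_\ell\ge(\ell+1)^{1-\alpha},\quad S_\ell\le L_\ell,\quad \frac1{4(\ell+1)}\le\omega_\ell\le\frac1{\ell+1},\quad W_\ell\le\ln(\ell+1).\tag{3}$$

### 2.2. The error in terms of the working set

Let $\operatorname{viol}(p)=\max\{0,\max_jg_j(p)\}$ and

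$$\operatorname{err}_\ell=\max\Big\{\operatorname{viol}(\hat\pi^\ell),\ |C(\hat\pi^\ell)-v|,\ \min_{i\le\ell}f(x^i)-v\Big\}.$$

The next estimate is a dynamic counterpart of those in [NO09]. It controls all $n$ constraints, including those never dualized.

**Proposition 2.1.** *Suppose that (2) holds, that $C$ and each $g_j$ vary by at most 1 on $P$, and that Shor's weights are used. With $X_\ell=(2\gamma^{-2}+N_\ell S_\ell)^{1/2}$,*

$$\operatorname{err}_\ell\le\frac{N_\ell}{\Lambda_\ell}\Big(\frac{X_\ell}\gamma+\frac{S_\ell}2\Big).$$

*Proof.* A constraint in $J_\ell$ takes both signs on $P$, so $|g_j|\le1$ there. Hence

$$|x^{\ell+1}|^2\le|x^\ell|^2+2\lambda_\ell\big(C(p^\ell)-f(x^\ell)\big)+\lambda_\ell^2N_\ell .\tag{4}$$

By (2), $f(x)\ge C(\bar p)+\gamma|x|_1$. Therefore $C(p^\ell)-f(x^\ell)\le1-\gamma|x^\ell|$, and any dual solution has $|x^*|_1\le1/\gamma$. For $s\ge0$ we have $s^2+2\lambda_\ell(1-\gamma s)\le\max\{s^2,2\gamma^{-2}\}$. This is clear for $s\ge1/\gamma$, and follows from convexity on $[0,1/\gamma]$. Induction in (4) gives $|x^{\ell+1}|\le X_\ell$.

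Next let $M_\ell=\Lambda_\ell\operatorname{viol}(\hat\pi^\ell)$ and $M_{-1}=0$. We show by induction that $M_\ell\le N_\ell X_\ell$. If $M_\ell>0$, let $j$ be the index returned at iteration $\ell$, and let $\tau\le\ell$ be the iteration at which it entered the working set. Convexity of $g_j$ and the dual update give

$$M_\ell\le M_{\tau-1}+\sum_{i=\tau}^\ell\lambda_ig_j(p^i)\le M_{\tau-1}+x_j^{\ell+1}.$$

Since $N_{\tau-1}\le N_\ell-1$ and $X_\ell$ is nondecreasing, the claim follows.

Finally, summing (4) and using the concavity of $C$,

$$v\le\min_{i\le\ell}f(x^i)\le C(\hat\pi^\ell)+\frac{N_\ell S_\ell}{2\Lambda_\ell}.$$

Also $\mathcal L(x^*,\hat\pi^\ell)\le v$ gives $C(\hat\pi^\ell)\le v+\operatorname{viol}(\hat\pi^\ell)/\gamma$. These inequalities bound all three terms of $\operatorname{err}_\ell$. ∎

### 2.3. Perturbed instances

Fix $0<\sigma\le1$ and $0<\theta\le1/2$. We use the following assumptions.

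**(B)** $g_j(p)=\tilde g_j(p)-b_j$ with $\tilde g_j$ fixed. The $b_j$ are independent and have positive densities $\rho_j$ on $\mathbb R$ such that $\ln\rho_j$ is $(1/\sigma)$-Lipschitz.

**(C)** $C(p)=\tilde C(p)+\langle c,p\rangle$ with $\tilde C$ fixed and continuous. The $c_i$ are independent of each other and of $b$, and have densities at most $1/\sigma$.

Both hold when Laplace noise of scale $\sigma$ is added to arbitrary data.

**Remark 2.2.** The number $n$ matters only for the probability of (2). If the nominal data have Slater margin $2\gamma$, Laplace noise with $\sigma\le\gamma/\ln(n/\theta)$ leaves margin $\gamma$ with probability at least $1-\theta$.

Cost noise isolates the solution. The following lemma is a continuous form of the isolation arguments used over 0/1 sets [BV06, Fri26].

**Lemma 2.3.** *Assume (C). Let $D\subset P$ be a fixed nonempty compact set, and let $\varepsilon,d>0$. Outside an event of probability at most $8m^2\varepsilon/(\sigma d^2)$, every maximizer $p^*$ of $C$ on $D$ and every $p\in D$ with $C(p)\ge C(p^*)-\varepsilon$ satisfy $|p-p^*|<d$.*

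*Proof.* Fix all costs except the $i$th. Let $\varphi_i(s)$ be the largest $i$th coordinate of a maximizer when $c_i=s$. Comparing the optimality inequalities for two values of $c_i$ shows that the $i$th coordinates of maximizers are nondecreasing in $c_i$. So $\varphi_i$ is nondecreasing, with range in an interval of length 1. For $t>0$ it follows that

$$\mathbb E\,[\varphi_i(c_i+t)-\varphi_i(c_i-t)]\le2t/\sigma .$$

Take $t=2\sqrt m\,\varepsilon/d$. If the conclusion fails, then $|p_i-p_i^*|\ge d/\sqrt m$ for some $i$. Suppose $p_i>p_i^*$; the other case is symmetric. Every maximizer $p'$ for the cost $c+te_i$ satisfies $t(p_i'-p_i)\ge C(p)-C(p')\ge-\varepsilon$, so $p_i'\ge p_i^*+d/(2\sqrt m)$. Thus $\varphi_i(c_i+t)-\varphi_i(c_i-t)\ge d/(2\sqrt m)$. Apply Markov's inequality and sum over $i$. ∎

## 3. Bounding the index sets

### 3.1. Nearly most violated constraints

Define the *crowding number*

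$$\kappa(\sigma)=\max_{z\in P}\ \big|\{j:\ g_j(z)\ge\max_ig_i(z)-\sigma\}\big| .$$

**Lemma 3.1.** *At points of $P$ within distance $\sigma/2$ of a given $z\in P$, the oracle can return at most $\kappa(\sigma)$ different indices. For every schedule,*

$$N_\ell\le\kappa(\sigma)\,(1+2W_\ell/\sigma).$$

*Proof.* If $j$ is most violated at $\pi$ and $|\pi-z|\le\sigma/2$, then $g_j(z)\ge\max_ig_i(\pi)-\sigma/2\ge\max_ig_i(z)-\sigma$. This proves the first statement.

Split the iterations into consecutive groups, opening a new group when $\hat\pi^i$ is more than $\sigma/2$ away from the first point of the current group. Since $|\hat\pi^i-\hat\pi^{i-1}|\le\omega_i$, there are at most $1+2W_\ell/\sigma$ groups. Each contributes at most $\kappa(\sigma)$ indices. ∎

The lemma uses no property of the dual block. It does need averaging: separating $p^\ell$ itself means $W_\ell=\ell$, and the bound is then vacuous.

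### 3.2. Random right-hand sides

From now on,

$$K=\big\lceil 8\big(m\ln(5/\sigma)+\ln(1/\theta)\big)\big\rceil .$$

Fix a set $Z\subset P$ such that every point of $P$ is within $\sigma/2$ of $Z$. By the usual volume argument we may take $|Z|\le(5/\sigma)^m$. Then

$$|Z|\,e^{-K/8}\le\theta.\tag{5}$$

**Proposition 3.2.** *Under (B), $\kappa(\sigma)\le K$ with probability at least $1-\theta$.*

*Proof.* We may assume $n>K$. If $\kappa(\sigma)>K$, then at some $z\in Z$ more than $K$ of the values $Y_j=g_j(z)$ lie within $2\sigma$ of their maximum.

Fix $z$. Condition on the set $T$ of indices of the $K$ largest values, and on all $Y_j$ with $j\notin T$. Let $y$ be the largest of the latter. The $Y_j$, $j\in T$, are then independent, each with its original law conditioned on $Y_j>y$. Translating the density and using (B) gives

$$\Pr(Y_j>y+2\sigma\mid Y_j>y)\ge e^{-2}.$$

The event in question requires $Y_j\le y+2\sigma$ for all $j\in T$. Its probability is therefore at most $(1-e^{-2})^K\le e^{-K/8}$. Conclude by (5). ∎

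### 3.3. Subtour constraints

Combinatorial structure can take the place of noise. Consider the asymmetric traveling salesman problem on $\nu\ge5$ cities, with the assignment relaxation used in [BC81]. Here $Q$ consists of the incidence vectors of cycle covers of the complete loopless digraph.

Let $p[U]$ be the total weight of the arcs with exactly one end in $U$. The subtour constraints are

$$g_U(p)=(2-p[U])/\nu\le0,$$

one for each bipartition with at least two cities on each side. We do not rescale $Q$ in this example. Since $p[U]=2$ on $P$ for singletons, a most violated constraint is a minimum cut. When the support of $\hat\pi^\ell$ is disconnected, we require the oracle to return a connected component.

We use a theorem of Henzinger and Williamson [HW96]: a connected weighted graph on $\nu$ nodes has $O(\nu^2)$ cuts of weight strictly less than $3/2$ times the minimum. Grouping iterations by the minimum cut value is a device also used in [CQ17].

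**Proposition 3.3.** *For subtour constraints with this oracle, the standard schedule gives $N_\ell=O(\nu^2L_\ell)$, for all costs.*

*Proof.* The vectors $u^i=\Lambda_i\hat\pi^i=\sum_{s\le i}\lambda_sp^s$ are coordinatewise nondecreasing. The components of their supports therefore form a laminar family. So the iterations with disconnected support contribute at most $2\nu$ constraints.

At the other iterations $i\le\ell$, the minimum cut value of $u^i$ is nondecreasing and lies in $[\lambda_\ell,2\Lambda_\ell]$. By (3), the ratio of these endpoints is at most $8(\ell+1)$. Open a new phase when the value reaches $3/2$ times its value at the start of the current phase. There are $O(L_\ell)$ phases.

A cut $U$ returned at iteration $i$ of a phase starting at $\tau$ has $u^\tau[U]\le u^i[U]$, which is less than $3/2$ times the minimum cut of $u^\tau$. Each phase thus contributes $O(\nu^2)$ constraints. ∎

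## 4. Primal-dual complexity results

### 4.1. General problems

**Theorem 4.1 (Iteration complexity).** *Assume (B) and use the standard schedule. Outside an event of probability at most $\theta$, if the instance is $\gamma$-regular then for all $\ell$*

$$N_\ell\le\frac{2KL_\ell}\sigma,\qquad \operatorname{err}_\ell\le\frac{7\,(K/\sigma)^{3/2}L_\ell^2}{\gamma^2(\ell+1)^{1-\alpha}} .$$

*Proof.* Lemma 3.1, Proposition 3.2 and (3) give the first bound; call it $\bar N$. As $S_\ell\le L_\ell\le\bar N$, we have $X_\ell\le(3\bar NL_\ell)^{1/2}/\gamma$ and $S_\ell\le(\bar NL_\ell)^{1/2}$. Proposition 2.1 yields

$$\operatorname{err}_\ell\le(\sqrt3+\tfrac12)\,\bar N^{3/2}L_\ell^{1/2}/(\gamma^2\Lambda_\ell),$$

and the second bound follows from (3). ∎

With perturbed costs, the bound on the working set stops growing. This quantifies the stabilized index set of [ES, Theorem 4.1].

**Theorem 4.2 (Size of the stabilized index set).** *Assume (B) and (C) and use the standard schedule. Outside an event of probability at most $2\theta$, if the instance is $\gamma$-regular then*

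$$\Big|\bigcup_{\ell\ge0}J_\ell\Big|=O\Big(\frac m\sigma\,\ln^2\frac m{\sigma\gamma\theta}\Big).$$

*Proof.* Suppose $\kappa(\sigma)\le K$, so that the bounds of Theorem 4.1 hold. Conditionally on $b$, apply Lemma 2.3 to the feasible set of the convexified problem, with $d=\sigma/4$ and $\varepsilon=\theta\sigma^3/(128m^2)$. This discards a further event of probability at most $\theta$. Fix a solution $p^*$.

By Theorem 4.1 there is $\ell_0=(m/(\sigma\gamma\theta))^{O(1)}$ such that $\operatorname{err}_\ell\le\gamma\varepsilon/2$ for all $\ell\ge\ell_0$. For such $\ell$, put

$$p=(1-\varepsilon/2)\hat\pi^\ell+(\varepsilon/2)\bar p .$$

This point is feasible, is within $\varepsilon/2$ of $\hat\pi^\ell$, and has $C(p)\ge v-\varepsilon$. Hence $|\hat\pi^\ell-p^*|\le\sigma/4+\varepsilon/2\le\sigma/2$.

By Lemma 3.1, at most $K$ different indices are returned from iteration $\ell_0$ on. The total is at most $K+2KL_{\ell_0}/\sigma$, which has the stated order. ∎

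**Corollary 4.3 (Traveling salesman, no noise).** *In the setting of §3.3, let $C$ be minus the cost, scaled to vary by at most 1 on $P$, so that $-v$ is the Held–Karp bound. With the standard schedule,*

$$\operatorname{err}_\ell=O\big(\nu^4L_\ell^2/(\ell+1)^{1-\alpha}\big).$$

*Proof.* Each $g_U$ varies by at most 1 on $P$. At the barycenter of $Q$ we have $p[U]=2|U|(\nu-|U|)/(\nu-1)\ge3$, so (2) holds with $\gamma=1/\nu$. Proposition 3.3 gives $X_\ell=O(\nu L_\ell)$. Apply Proposition 2.1. ∎

### 4.2. Linear convergence over combinatorial polytopes

In this subsection $C(p)=\langle c,p\rangle$ and $g_j(p)=\langle a_j,p\rangle-b_j$, with arbitrary vectors $|a_j|\le1$. We add the following assumption, with $0<\delta\le1$.

**(V)** $P$ is a polytope described by inequalities $\langle u_i,p\rangle\le d_i$ with $|u_i|=1$. At each vertex, each inequality has slack zero or at least $\delta$.

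The number $\delta$ is the vertex-facet distance of [BSh17]. For a 0/1 polytope described by integer inequalities with coefficients at most $\Delta$ in absolute value, scaling by $1/\sqrt m$ gives (V) with $\delta=1/(\Delta m)$. Spanning tree, matching and matroid intersection polytopes have $\Delta=1$. The description of $P$ is neither perturbed nor used by the algorithm.

Set

$$r=\frac{\theta\sigma\delta}{32mK},\qquad \eta=\frac{\theta\sigma r}{8m^2},\qquad \mu=\frac{\gamma\eta r}6 .$$

For a face $F$ of $P$, let $\operatorname{lin}F$ be the linear space parallel to it. Call $(F,I)$ a *basis* if the map $B:w\mapsto(\langle a_j,w\rangle)_{j\in I}$ is a bijection from $\operatorname{lin}F$ to $\mathbb R^I$.

**Lemma 4.4.** *Assume (B), (C) and (V). Outside an event of probability at most $2\theta$, if the convexified problem is feasible then it has a unique solution $p^*$. The smallest face $F$ of $P$ containing $p^*$ and the active set $I=\{j:g_j(p^*)=0\}$ form a basis. Every inequality, of $P$ or of $g\le0$, that is not tight at $p^*$ has slack at least $r$ there.*

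*Proof.* Let $\Phi_j(s)=\Pr(b_j\le s)$ and $H_j=-\ln(1-\Phi_j)$. By (B), both $\Phi_j$ and $1-\Phi_j$ are at least $\sigma\rho_j$. Hence $H_j'=\rho_j/(1-\Phi_j)\le2\Phi_j/\sigma\le2H_j/\sigma$, and

$$H_j(s+\tau)\le e^{2\tau/\sigma}H_j(s)\qquad(\tau\ge0).\tag{6}$$

Put $H(p)=\sum_jH_j(\langle a_j,p\rangle)$. Suppose a feasible $p$ has $H(p)>K$, and take $z\in Z$ within $\sigma/2$ of it. Then $b_j\ge\langle a_j,z\rangle-\sigma/2$ for all $j$. For fixed $z$, this event has probability $\exp(-\sum_jH_j(\langle a_j,z\rangle-\sigma/2))$. By (6), the sum is at least $e^{-2}H(p)>K/8$. Summing over the points $z$ for which this deterministic sum exceeds $K/8$, and using (5), we get

$$\Pr(\text{some feasible }p\text{ has }H(p)>K)\le\theta.\tag{7}$$

Almost surely, the smallest face and the active set of every vertex of the feasible set form a basis. Indeed, $B$ is injective at a vertex, and if it is not onto then $b_I$ must lie in a fixed proper affine subspace. The normal cone at such a vertex is

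$$\mathcal N(F,I)=\mathcal N_P(F)+\operatorname{cone}\{a_j:j\in I\},$$

where $\mathcal N_P(F)$ is the normal cone of $P$ along $F$. It does not depend on $b$. Almost surely $c$ avoids the boundaries of these finitely many cones. Fix such a $c$, and consider only the bases with $c\in\mathcal N(F,I)$.

For such a basis, let $p(b)$ be the point of $\operatorname{aff}F$ with $g_I(p(b))=0$. Let $E_{F,I}$ be the event that $p(b)$ is in the relative interior of $F$ and satisfies the other constraints strictly. On this event $p(b)$ is the unique solution. So the events $E_{F,I}$ are disjoint, and they cover the event of feasibility up to a null set.

For $A\subset F$ and $s\ge0$, the probability that $p(b)\in A$ and that all constraints outside $I$ have slack greater than $s$ is $\int_Aw_s(p)\,dp$, where

$$w_s(p)=|\det B|\prod_{j\in I}\rho_j(\langle a_j,p\rangle)\ \exp\Big(-\sum_{j\notin I}H_j(\langle a_j,p\rangle+s)\Big).$$

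When $F$ is a vertex, the integral means evaluation and $\det B=1$.

Let $z_F$ be the average of $\dim F+1$ affinely independent vertices of $F$. An inequality of $P$ that is not tight on all of $F$ has slack at least $\delta/(2m)$ at $z_F$. Put $t=\theta\sigma/(16K)$ and contract $F$ by the map $p\mapsto p'=(1-t)p+tz_F$. These inequalities have slack at least $r$ at $p'$.

We have $|p'-p|\le t$ and $r\le t$. If $H(p)\le K$, then (B) and (6) give

$$w_r(p')\ge w_0(p)\exp\big(-mt/\sigma-(e^{4t/\sigma}-1)K\big)\ge w_0(p)\,e^{-9\theta/16}.$$

The Jacobian of the contraction is at least $(1-t)^m\ge1-\theta/16$. Changing variables,

$$\Pr(E_{F,I}\text{ and all nonzero slacks at }p(b)\text{ are}\ge r)\ \ge\ (1-\theta)\Pr(E_{F,I}\text{ and }H(p(b))\le K).$$

Sum over the bases and use (7). ∎

**Lemma 4.5.** *Assume (B), (C) and (V). Outside an event of probability at most $3\theta$, if the instance is $\gamma$-regular then the conclusions of Lemma 4.4 hold, and there is a dual solution $x^*$ supported on $I$ such that:*

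*(i) $x_j^*\ge\eta$ for $j\in I$;*

*(ii) $|p-p^*|\le3|g_I(p)|_\infty/(\gamma\eta)$ for $p\in\operatorname{aff}F$;*

*(iii) $f(x)\ge v+\mu|x-x^*|_1$ for all $x\ge0$;*

*(iv) if $|x-x^*|_1<\eta\delta$, every maximizer of $\mathcal L(x,\cdot)$ on $P$ lies in $F$.*

*Proof.* Apply Lemma 4.4 and, conditionally on $b$, Lemma 2.3 with $d=r$ and $\varepsilon=\eta r$. For each unit vector $w$ in the tangent cone of the feasible set at $p^*$, the point $p^*+rw$ is feasible. Hence $\langle c,w\rangle<-\eta$. So $p^*$ is optimal for every cost $c'$ with $|c'-c|\le\eta$, and

$$c'=\sum_{j\in I}x_j(c')a_j+y(c'),\qquad x(c')\ge0,\qquad y(c')\in\mathcal N_P(F).$$

Projecting onto $\operatorname{lin}F$ shows that $x(c')$ is $B^{-\top}$ applied to the projection of $c'$. Let $x^*$ be $x(c)$, extended by zeros. Then $x(c-\eta a_j)=x^*-\eta e_j\ge0$ for $j\in I$, which is (i).

The inequality $\langle y(c'),\bar p-p^*\rangle\le0$ gives $\gamma|x(c')|_1\le\langle c',p^*-\bar p\rangle$. The right side is at most 2, and at most 1 when $c'=c$. Taking $c'=c+\eta w$, we obtain $|B^{-\top}w|_1\le3/(\gamma\eta)$ for all unit $w\in\operatorname{lin}F$. By duality of norms this is (ii).

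For (iii), take $p\in\operatorname{aff}F$ with $g_j(p)=-\mu\operatorname{sign}(x_j-x_j^*)$ for $j\in I$. By (ii), $|p-p^*|\le r/2$. So $p\in F$, and $g_j(p)\le-r/2\le-\mu$ for $j\notin I$. Since $\mathcal L(x^*,\cdot)=v$ on $F$,

$$f(x)\ge\mathcal L(x,p)=v-\langle x-x^*,g(p)\rangle\ge v+\mu|x-x^*|_1 .$$

For (iv), let $z$ be a vertex of $P$ outside $F$. Some inequality $i$ of $P$ is tight on $F$ and has slack at least $\delta$ at $z$. As $u_i$ is orthogonal to $\operatorname{lin}F$, we have $y(c)-\eta u_i=y(c-\eta u_i)\in\mathcal N_P(F)$. Thus $\langle y(c),p^*-z\rangle\ge\eta\delta$, and

$$\mathcal L(x,p^*)-\mathcal L(x,z)\ge\eta\delta-|x-x^*|_1>0 .$$

All maximizing vertices, and hence all maximizers, lie in $F$. ∎

Geometric stepsizes give linear convergence on functions that are sharp in the sense of (iii) [Gof77, Sho85]. To recover the primal solution, we run the same stepsizes a second time. Given integers $h\ge3$ and $T\ge h\ln h$, put $q=1-1/h$. The *two-sweep schedule* is

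$$\lambda_k=\lambda_{T+k}=\frac{q^k}{\sqrt h},\qquad \omega_k=\omega_{T+k}=\frac{q^k}{1+q+\dots+q^k}\qquad(0\le k<T).$$

At iteration $T$ the stepsize and the average are reset. The multipliers and the working set are kept.

**Theorem 4.6 (Linear primal-dual convergence).** *Assume (B), (C) and (V) for a linear problem. There is $h_0=(m/(\sigma\gamma\delta\theta))^{O(1)}$ with the following property. Outside an event of probability at most $4\theta$, if the instance is $\gamma$-regular then for all $h\ge h_0$ and $T\ge h\ln h$ the two-sweep schedule dualizes at most $7K\ln h/\sigma$ constraints, and*

$$|\hat\pi^{2T-1}-p^*|+|x^{2T}-x^*|_1\le e^{-T/h}.$$

*Proof.* Suppose that $\kappa(\sigma)\le K$ and that the conclusions of Lemma 4.5 hold. In one sweep, $\sum_{k\ge1}\omega_k\le\ln(1+q+q^2+\cdots)=\ln h$. So $W_{2T-1}\le1+2\ln h$, and Lemma 3.1 bounds the working set by $N:=7K\ln h/\sigma$. Choose $h_0\ge3$ so that every $h\ge h_0$ satisfies

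$$\sqrt h\ \ge\ \frac{6N^{3/2}}{\gamma^2\delta\eta\mu}.\tag{8}$$

A value of the stated size suffices, because $N$ grows only like $\ln h$.

*The active constraints are found.* We have $S_{h-1}\le1$ and $\Lambda_{h-1}\ge\sqrt h/2$. Proposition 2.1 and (8) give

$$\operatorname{err}_{h-1}\le5N^{3/2}/(\gamma^2\sqrt h)<\eta\mu .$$

By (iii), some $i<h$ has $|x^i-x^*|_1<\eta$. By (i), $I\subset J_\ell$ for all $\ell\ge i$.

*The multipliers converge.* Put $\Delta_\ell=|x^\ell-x^*|$. For $\ell\ge i$, the dual block projects onto a set containing $x^*$. The subgradient inequality and (iii) give

$$\Delta_{\ell+1}^2\le\Delta_\ell^2-2\mu\lambda_\ell\Delta_\ell+N\lambda_\ell^2 .$$

Let $A_0=2N/\mu$ and $A_1=\mu h/2$, so that $A_0\le A_1$ by (8). For $A\in[A_0,A_1]$,

$$\Delta_\ell\le A\lambda_\ell\quad\Longrightarrow\quad\Delta_{\ell+1}\le Aq\lambda_\ell.\tag{9}$$

By convexity it suffices to check this at $\Delta_\ell=0$ and $\Delta_\ell=A\lambda_\ell$. There it follows from $N\le A^2q^2$ and from $A^2-2\mu A+N\le A^2-\mu A\le A^2q^2$.

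By (8), $A_1\lambda_i\ge\mu\sqrt h/8\ge1>\Delta_i$. Applying (9) with $A_1$ through the first sweep gives

$$\Delta_T\le A_1q^T/\sqrt h .$$

Since $q^T\le1/h$, this is at most $A_0\lambda_T$. Applying (9) with $A_0$ through the second sweep gives $\Delta_{T+k}\le A_0q^k/\sqrt h$ for $0\le k\le T$. The vectors $x^{T+k}-x^*$ have at most $N$ nonzero entries, so (8) yields

$$|x^{T+k}-x^*|_1\le\eta\delta q^k/3.\tag{10}$$

*The primal solution is recovered.* By (10) and (iv), all Lagrangian solutions of the second sweep lie in $F$. By (10) and (i), the multipliers indexed by $I$ stay positive during that sweep, so their updates are never truncated. Consequently $\hat\pi^{2T-1}\in F$ and

$$\Lambda_{T-1}\,g_I(\hat\pi^{2T-1})=x_I^{2T}-x_I^T .$$

The right side has norm at most $\Delta_T+\Delta_{2T}\le\mu\sqrt h\,q^T$, while $\Lambda_{T-1}\ge\sqrt h/2$. By (ii), $|\hat\pi^{2T-1}-p^*|\le rq^T$. Add (10) with $k=T$, and use $q^T\le e^{-T/h}$. ∎

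Accuracy $\varepsilon\le1$ is thus reached in $2\lceil h\ln(h/\varepsilon)\rceil$ iterations, each with one Lagrangian subproblem and one separation call.

## 5. Lower bounds

We construct a chain in which each constraint is violated by the current average and satisfied by all later Lagrangian solutions. This order pattern is that of the bigger-number game, which [ZS24] uses against the double oracle algorithm. Here it must be realized by affine functions in few variables and followed by the subgradient dynamics. We compress it by hashing binary prefixes, a standard device from communication complexity. Constraints are indexed from 0 in this section.

**Theorem 5.1 (A hard family).** *Let $k\ge1$ be an integer, $n=2^k-1$, $\zeta=1/(18432k^4)$, $m=40k/\zeta^2$ and $Q=\{\pm1/(2\sqrt m)\}^m$. Fix a schedule for the iterations $\ell<n$ with $\lambda_{\ell+1}\ge\lambda_\ell/2$ and $W_{n-1}\le2k$. Let $\lambda_{\min}$ and $\omega_{\min}$ be its smallest stepsize and weight.*

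*There are vectors $a_0,\dots,a_{n-1}$ of norm at most 1, a vector $\bar b$ and a point $p^0\in Q$ with the following property. Let $|b-\bar b|_\infty\le\zeta/3$, and let $c$ have the signs of $p^0$, with $0<|c_i|<\lambda_{\min}\zeta/(24\sqrt m)$. Then the linear instance with data $a_s,b,c$ is $\zeta$-regular. If the oracle returns index $\ell$ at each iteration $\ell<n$, then at all these iterations:*

*(i) the Lagrangian subproblem has a unique solution;*

*(ii) $g_\ell(\hat\pi^\ell)\ge2\zeta/3$ and $g_\ell(\hat\pi^\ell)\ge\operatorname{viol}(\hat\pi^\ell)/2$;*

*(iii) if $|b-\bar b|_\infty<\zeta\omega_{\min}/4$, then $\ell$ is the unique most violated index at $\hat\pi^\ell$.*

*Proof.* Put $\psi_0=0$ and $\psi_i=W_{i-1}+1$ for $1\le i\le n$. Then $0\le\psi_i\le3k$. Averaging $\psi_0,\dots,\psi_\ell$ by the recursion of the primal block gives exactly $W_\ell$. For $0\le s<n$ and $0\le i\le n$, let

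$$M(s,i)=\psi_i-6k\,\mathbf 1[i>s].$$

*The vectors.* Define random variables $U_s,V_i\in[-1,1]$ as follows. With probability $1/2$, set all $U_s=1$ and all $V_i=\psi_i/(6k^2)$. Otherwise choose $t\in\{1,\dots,k\}$ uniformly, draw independent fair signs $\chi(w)$ for the binary words $w$ of length $t-1$, and set

$$U_s=-\chi(s_1\cdots s_{t-1})(1-s_t),\qquad V_i=\chi(i_1\cdots i_{t-1})\,i_t .$$

Here $s_1\cdots s_k$ and $i_1\cdots i_k$ are binary expansions, most significant digit first. Only the first position where they differ can contribute to the expected product, and it does so exactly when $i>s$. Hence $\mathbb E\,U_sV_i=M(s,i)/(12k^2)$.

Given these variables, draw independent $Y_i\in\{\pm1\}$ with means $\beta V_i$, where $\beta=1/(192k^2)$. Put $Z_s=U_s/2-Y_{s+1}$. For $i\ne s+1$,

$$\mathbb E\,Z_sY_i=4\zeta M(s,i)-\beta^2\,\mathbb E\,V_{s+1}V_i,\qquad \beta^2=\zeta/2 .$$

Take $m$ independent copies of this experiment. Let $a_s$ and $p^i$ list the copies of $Z_s$ and $Y_i$, divided by $2\sqrt m$. By Hoeffding's inequality, $\langle a_s,p^i\rangle$ deviates from its mean by more than $\zeta/8$ with probability at most $2e^{-m\zeta^2/18}<4^{-k}$. We may therefore fix an outcome with

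$$|\langle a_s,p^i\rangle-\zeta M(s,i)|\le\zeta/4\qquad\text{for all } s \text{ and all } i\ne s+1.\tag{11}$$

By construction $|a_s|\le3/4$. Each entry of $a_s$ has modulus at least $1/(4\sqrt m)$, and its sign is opposite to that of the same entry of $p^{s+1}$. In particular $\langle a_s,p^{s+1}\rangle\le-1/8$.

*The right-hand sides.* Define $\hat\pi^\ell$ from the $p^i$ by the recursion of the primal block. By (11),

$$|\langle a_s,\hat\pi^\ell\rangle-\zeta W_\ell|\le\zeta/4\qquad(\ell\le s).\tag{12}$$

Set $\bar b_s=\langle a_s,\hat\pi^s\rangle-\zeta$. For $|b-\bar b|_\infty\le\zeta/3$, the estimates above and $0\le\psi_s-W_s\le1$ give

$$\zeta/6\le g_s(p^s)\le3\zeta,\qquad g_s(p^{s+1})\le-1/10,\qquad g_s(p^i)\le-\zeta\quad(i>s).\tag{13}$$

So $p^n$ satisfies (2) with $\gamma=\zeta$. Also $|c|\le1$, and the instance is $\zeta$-regular.

*The trajectory.* At $x^0=0$ the unique Lagrangian solution is $p^0$. We claim that $x^{\ell+1}=\lambda_\ell g_\ell(p^\ell)e_\ell$, and that its unique Lagrangian solution is $p^{\ell+1}$. Argue by induction. By (13), the step at iteration $\ell$ sends multiplier $\ell-1$ to zero, because

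$$3\zeta\lambda_{\ell-1}-\lambda_\ell/10<0 .$$

Earlier multipliers remain zero. The new multiplier is at least $\lambda_{\min}\zeta/6$, so $c-x_\ell^{\ell+1}a_\ell$ has the signs of $-a_\ell$, which are those of $p^{\ell+1}$. This proves the claim and (i).

*The violations.* Let $\bar g_s(p)=\langle a_s,p\rangle-\bar b_s$, so that $\bar g_s(\hat\pi^s)=\zeta$. For $1\le\ell\le s$, (11) and (12) give

$$\bar g_s(\hat\pi^\ell)-\bar g_s(\hat\pi^{\ell-1})=\omega_\ell\langle a_s,p^\ell-\hat\pi^{\ell-1}\rangle\ge\omega_\ell\zeta/2 .$$

For $\ell>s$ we have $\bar g_s(p^\ell)<0$, and hence $\bar g_s(\hat\pi^\ell)\le(1-\omega_{s+1})\zeta$. Thus

$$\bar g_\ell(\hat\pi^\ell)=\zeta,\qquad \bar g_s(\hat\pi^\ell)\le(1-\omega_{\min}/2)\zeta\quad(s\ne\ell).$$

Passing from $\bar b$ to $b$ gives (ii) and (iii). ∎

**Corollary 5.2.** *For the standard schedule and all large $k$, the following hold on this family.*

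*(a) Without noise, the method dualizes all $n=2^{\Omega(m^{1/9})}$ constraints, and $\operatorname{viol}(\hat\pi^\ell)\ge1/\sqrt m$ for all $\ell<n$. The same holds for each two-sweep schedule with $2T\ge n$, on the instance built for it.*

*(b) For $\sigma=\zeta/(32kn)$, there is a distribution satisfying (B) and (C) under which, with probability at least $1-e^{-k}$, the method dualizes $\Omega(1/(\sigma\ln^5(1/\sigma)))$ constraints in as many iterations. Here $m$ and $1/\gamma$ are polylogarithmic in $1/\sigma$.*

*(c) For $\sigma=\zeta/(6k)\ge1/m$, there is a distribution satisfying (B) under which, with probability at least $1-e^{-k}$, the conclusion of (a) holds for an oracle whose answers have at least half the maximum violation.*

*Proof.* Both kinds of schedule have $\lambda_{\ell+1}\ge\lambda_\ell/2$ and $W_{n-1}\le1+2\ln n\le2k$. For (a), take $b=\bar b$, and note that $m=\Theta(k^9)$ and $2\zeta/3\ge1/\sqrt m$.

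For (b) and (c), add Laplace noise of scale $\sigma$ to $\bar b$. Then $|b-\bar b|_\infty<2k\sigma$ with probability at least $1-ne^{-2k}\ge1-e^{-k}$. In (c) we have $2k\sigma=\zeta/3$, and (ii) applies.

In (b) we have $2k\sigma\le\zeta\omega_{\min}/4$ by (3). Take each $c_i$ uniform between 0 and $\sigma\operatorname{sign}p_i^0$. These costs are admissible for large $k$, because $\lambda_{\min}\ge n^{-3/4}$. So (iii) applies. Finally, $n=\zeta/(32k\sigma)$ and $k\le\log_2(1/\sigma)$. ∎

## Concluding Remarks

The oracle conditions of [ES] suffice for convergence but not for efficiency. The method is efficient when the separated point moves slowly and few constraints compete for the maximum violation. Ergodic averaging provides the first property. Independent noise provides the second for arbitrary convex constraints, and the scarcity of nearly minimum cuts plays the same role for subtours.

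The results have several limitations.

- They count oracle calls. Independent noise on exponentially many right-hand sides can destroy the structure on which a fast separation routine relies. Corollary 4.3 is free of this issue, although specialized methods approximate the Held–Karp bound much faster in the symmetric case [CQ17].
- The polynomial $h_0$ in Theorem 4.6 has large degree, and depends polynomially on $1/\theta$.
- The error bounds assume that no constraint is removed. Lemma 3.1 and Proposition 3.2 hold for any removal rule and any dual block, including bundle steps, provided the separated point is averaged as in §2.1.

## References

[AS24] I. Anagnostides, T. Sandholm. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636.

[BBHK25] E. Bach, A. E. Black, S. Huiberts, S. Kafer. Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613.

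[BC81] E. Balas, N. Christofides. A restricted Lagrangean approach to the traveling salesman problem. *Math. Programming* 21, 1981.

[BD02] A. Blum, J. Dunagan. Smoothed analysis of the perceptron algorithm for linear programming. *SODA*, 2002.

[BS09] A. Belloni, C. Sagastizábal. Dynamic bundle methods. *Math. Program.* 120, 2009.

[BSh17] A. Beck, S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Math. Program.* 164, 2017.

[BV06] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[CQ17] C. Chekuri, K. Quanrud. Approximating the Held–Karp bound for metric TSP in nearly-linear time. *FOCS*, 2017.

[DH18] D. Dadush, S. Huiberts. A friendly smoothed analysis of the simplex method. *STOC*, 2018.

[DHHW20] D. Dadush, C. Hojny, S. Huiberts, S. Weltge. A simple method for convex optimization in the oracle model. arXiv:2011.08557.

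[EGM94] L. Escudero, M. Guignard, K. Malik. A Lagrangian relax-and-cut approach for the sequential ordering problem with precedence relationships. *Ann. Oper. Res.* 50, 1994.

[ES] G. Emiel, C. Sagastizábal. Dynamic subgradient methods. Preprint.

[Fri26] M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Gof77] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Programming* 13, 1977.

[HW96] M. Henzinger, D. P. Williamson. On the number of small cuts in a graph. *Inform. Process. Lett.* 59, 1996.

[KS06] J. Kelner, D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. *STOC*, 2006.

[KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71, 2005.

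[LPS99] T. Larsson, M. Patriksson, A.-B. Strömberg. Ergodic, primal convergence in dual subgradient schemes for convex programming. *Math. Program.* 86, 1999.

[Luc05] A. Lucena. Non delayed relax-and-cut algorithms. *Ann. Oper. Res.* 140, 2005.

[NO09] A. Nedić, A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* 19, 2009.

[SC96] H. Sherali, G. Choi. Recovery of primal solutions when using subgradient optimization methods to solve Lagrangian duals of linear programs. *Oper. Res. Lett.* 19, 1996.

[Sho85] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[ST04] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[Ver09] R. Vershynin. Beyond Hirsch conjecture: walks on random polytopes and smoothed complexity of the simplex method. *SIAM J. Comput.* 39, 2009.

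[Xio25] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728.

[ZS24] B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.
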